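# The Exact Statistical Query Exponent of Smoothed Agnostic Learning of Halfspaces, and Hardness from LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothed agnostic learner must come within $\epsilon$ of the error that the best classifier makes on inputs perturbed by Gaussian noise of scale $\sigma$. Diakonikolas and Kane showed that, for halfspaces under the Gaussian distribution on $\mathbb R^d$ and $\sigma\ge\epsilon$, this task has Statistical Query (SQ) complexity $d^{\Omega(1/\sigma^2+\log(1/\epsilon))}$. Known algorithms have the product of the two terms in the exponent. We strengthen their theorem in two directions.

First, we determine the exponent, including its leading constant and second-order term. For $3\epsilon\le\sigma\le1$, the best tolerance achievable with polynomially many queries is $d^{-m/2+o(1)}$, where
$$m=\frac{2\ln(\sigma/\epsilon)-\ln\ln(\sigma/\epsilon)+O(1)}{\ln(1+2\sigma^2)} .$$
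For fixed $\sigma$, the same leading term governs the whole family of subgaussian marginals.

Second, we go beyond the SQ model. If Learning with Errors (LWE) is exponentially hard, every algorithm needs time $d^{\Omega(\log(\sigma/\epsilon)/\sigma^2)}$ under Gaussian marginals, up to factors in the exponent that are logarithmic in $1/\sigma$ and doubly logarithmic in $d/\epsilon$. In particular, $\mathrm{poly}(d,1/\epsilon)$ time is impossible even for $\sigma=1$.

## 1 Introduction

An agnostic learner [KSS94] receives i.i.d. examples from an arbitrary distribution $D$ on $\mathbb R^d\times\{\pm1\}$. It has to predict nearly as well as the best member of a given class. For halfspaces, this appears intractable without assumptions on the marginal $D_x$ [Dan16]. Even for Gaussian $D_x$, excess error $\epsilon$ has SQ complexity $d^{\Omega(1/\epsilon^2)}$ [DKPZ21]. Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos therefore proposed an easier benchmark.

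**Definition 1.1 (Smoothed Agnostic Learning [CKKMS24]).** For a class $\mathcal C$ of Boolean functions on $\mathbb R^d$, let
$$\mathrm{OPT}_\sigma=\inf_{f\in\mathcal C}\ \Pr_{(x,y)\sim D,\ z\sim\mathcal N_d}[f(x+\sigma z)\ne y].$$
An algorithm is a $(\sigma,\epsilon)$-learner under a family of marginals if, whenever $D_x$ is in the family, it outputs with probability at least $2/3$ a hypothesis $h$ with $\Pr_D[h(x)\ne y]\le\mathrm{OPT}_\sigma+\epsilon$.

We call $D_x$ *subgaussian* if $\Pr[|w\cdot x|>u]\le2e^{-u^2/2}$ for all unit vectors $w$ and all $u>0$. The standard Gaussian and the uniform distribution on $\{\pm1\}^d$ both qualify.

Under such marginals, $L_1$-polynomial regression [KKMS08] is a smoothed agnostic learner [CKKMS24]. Koehler and Wu [KW25] bounded its complexity for halfspaces by $d^{\tilde O(1/\sigma^2)\log(1/\epsilon)}$. Diakonikolas and Kane [DK26] proved that, already for Gaussian marginals, an SQ learner needs either $2^{d^{\Omega(1)}}$ queries or tolerance
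$$d^{-\Omega(\log(1/\epsilon)+(\sigma+\epsilon)^{-2})}.$$
To our knowledge, this is the best published lower bound for the problem. They also gave an upper bound of $d^{O(\log(1/\epsilon)/\sigma^2)}$ for Gaussian marginals. The published reductions for Gaussian halfspaces that we know of concern $\sigma=0$ [KK14, DKR23, HJ26]. This leaves the following question.

> *What is the true exponent of $d$ in smoothed agnostic learning of halfspaces, and does it also constrain algorithms outside the SQ model?*

**Statistical Query Model.** An SQ algorithm [Kea98] may be randomized and adaptive, but it sees $D$ only through the following oracle.

**Definition 1.2 (STAT Oracle).** Given $q:\mathbb R^d\times\{\pm1\}\to[-1,1]$, the oracle $\mathrm{STAT}(\tau)$ returns an arbitrary number within the *tolerance* $\tau$ of $\mathbf E_D[q(x,y)]$.

Simulating a query takes about $1/\tau^2$ samples. For fixed $\sigma$ and $\epsilon$, we therefore define the *SQ exponent* as the infimum of all $a$ such that, for all large $d$, some $(\sigma,\epsilon)$-learner makes $\mathrm{poly}(d)$ queries of tolerance $d^{-a/2}$.

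**Halfspaces.** These are the functions $\mathrm{sign}(w\cdot x-t)$ with $\|w\|_2=1$ and $t\in\mathbb R$. With $Z$ a standard Gaussian, put $F_t(u)=\mathbf E[\mathrm{sign}(u+\sigma Z-t)]$. Then
$$\mathrm{OPT}_\sigma=\inf_{w,t}\tfrac12\big(1-\mathbf E[yF_t(w\cdot x)]\big)=\inf_{w,t}\tfrac12\mathbf E|y-F_t(w\cdot x)|.$$

### 1.1 Our Results and Techniques

Throughout, $0\le\sigma\le1$ and $0<\epsilon<1/8$. Some upper bound on $\sigma$ is needed, because a constant hypothesis suffices once $\sigma\ge1/\epsilon$. Define
$$\mathcal E_j=\tfrac12\sup_t\min_{\deg p\le j}\mathbf E|F_t(Z)-p(Z)|,\qquad m^*(\sigma,\epsilon)=\min\{j:\mathcal E_j\le\epsilon\},\qquad M=\frac{\ln(2+\sigma/\epsilon)}{(\sigma+\epsilon)^2}.$$

**Theorem 1.3 (Main Result).** *The following hold for halfspaces, with $C$ a universal constant.*

*(a) There is an integer $m=\Theta(M)$ such that, for $d\ge CM^2$, every $(\sigma,\epsilon)$-learner under $\mathcal N_d$ that makes $Q$ queries needs tolerance at most $\big(C(m+\ln Q)/d\big)^{m/2}$. If $\sigma\ge3\epsilon$, then*
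$$m=\frac{2\ln(\sigma/\epsilon)-\ln\ln(\sigma/\epsilon)+O(1)}{\ln(1+2\sigma^2)}.\tag{1}$$

*(b) If $\epsilon$ is not one of the numbers $\mathcal E_j$, the SQ exponent under $\mathcal N_d$ equals $m^*(\sigma,\epsilon)$. For every $\epsilon\le\sigma/3$, the SQ exponent is given by the right side of (1).*

*(c) For $\sigma>0$, the SQ exponent under the family of all subgaussian marginals is at most*
$$\frac{2\ln(1/\epsilon)+\ln\ln(1/\epsilon)+O(\ln(2/\sigma))}{\ln(1+2\sigma^2)}.\tag{2}$$

By part (a), a learner needs either $2^{\sqrt d}$ queries or tolerance $d^{-\Omega(M)}$. This implies the bound of [DK26] and replaces its sum by a product. Part (b) shows that the exponent cannot be improved further; for fixed $\sigma$, formula (1) locates it to within an additive constant.

Diakonikolas and Kane observed that the Gaussian seems to be as hard as any subgaussian marginal. Part (c) makes this precise. For fixed $\sigma$, both exponents are $2\ln(1/\epsilon)/\ln(1+2\sigma^2)\pm O(\log\log(1/\epsilon))$.

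Our second theorem applies to all algorithms. Running time includes the time to evaluate the hypothesis.

**Theorem 1.4 (Hardness for General Algorithms).** *Assume that LWE is exponentially hard (Assumption 3.7). Then there is $c>0$ with the following property. Let $d$ be sufficiently large, let $M\le d^c$, and suppose that*
$$K:=\frac{M}{\ln\frac{8}{\sigma+\epsilon}\cdot\ln(M\ln d)}\ \ge\ \frac1c .$$
*Then every $(\sigma,\epsilon)$-learner for halfspaces under $\mathcal N_d$ takes time $d^{\Omega(K)}$.*

For fixed $\sigma>0$ and $\epsilon=1/d$, the bound is $d^{\Omega(\log d/\log\log d)}$, while regression takes time $d^{O(\log d)}$.

**Technical Overview.** As in [DKPZ21, DK26], duality turns inapproximability by polynomials into labels with no low-degree correlations. To get the exact exponent, we make these correlations vanish on every sphere around the origin. We then analyze queries with spherical harmonics, an approach to single-index models developed in [JKMS25].

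The central estimate is $\mathcal E_m=\Theta((1+2\sigma^2)^{-m/2}/\sqrt{m+1})$. The usual Hermite expansion, used in [DK26], has the base $1+\sigma^2$ and so overestimates the degree. We instead expand $F_t(x)e^{-x^2/2}$ in Hermite functions, as in Freud's theory of weighted approximation [Lub07]. The derivative of a single Hermite function certifies the lower bound. A tapered truncation of de la Vallée Poussin type gives the upper bound.

For Theorem 1.4 we follow [GVV22, DKR23] and turn LWE with a $k$-sparse secret into labels that oscillate along a hidden direction. In [DKR23] the frequency is of order $\sqrt{k\log d}$, so that the Gaussian is almost uniform modulo the period in all $d$ coordinates. Smoothing damps that frequency by $d^{-\Theta(\sigma^2k)}$, which leaves a lower bound of only $(1/\epsilon)^{O(1/\sigma^2)}$.

We use a frequency of order $\sqrt{k\log(8/(\sigma+\epsilon))}$, independent of $d$. We restore an exactly Gaussian marginal by resampling a small fraction of the coordinates. This can destroy the signal in most examples, but the loss is no worse than the loss from smoothing. The resampling splits a wrapped Gaussian into a uniform part and a remainder; [DK26] use a similar splitting to match moments.

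## 2 Preliminaries

**Notation.** We write $Z$ for a standard Gaussian and $\phi$ for its density. The norm $\|\cdot\|_r$ refers to the relevant probability measure, Gaussian by default. The norm $\|\cdot\|_{L^r}$ refers to Lebesgue measure on $\mathbb R$. The letter $C$ denotes large universal constants, and $\mathbb T=\mathbb R/\mathbb Z$. We set
$$\rho=(1+2\sigma^2)^{-1/2}\in[3^{-1/2},1].$$

**Hermite Analysis.** The normalized Hermite polynomials are $h_n(z)=\mathbf E(z+iZ)^n/\sqrt{n!}$. Since $u^n/n!\le8^ne^{u/8}$ for $u\ge0$, we have
$$|h_n(z)|\le2\cdot3^ne^{z^2/16}.\tag{3}$$
Likewise, the absolute values of the coefficients of $h_n$ sum to $2^{O(n)}$.

The Hermite functions $\psi_n(x)=\pi^{-1/4}h_n(\sqrt2x)e^{-x^2/2}$ form an orthonormal basis of $L^2$. The span of $\psi_0,\dots,\psi_m$ consists of the functions $p(x)e^{-x^2/2}$ with $\deg p\le m$. We use the classical identities [Sze75]
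$$x\psi_n=\sqrt{\tfrac n2}\,\psi_{n-1}+\sqrt{\tfrac{n+1}2}\,\psi_{n+1},\qquad \psi_n'=\sqrt{\tfrac n2}\,\psi_{n-1}-\sqrt{\tfrac{n+1}2}\,\psi_{n+1},\tag{4}$$
and $\psi_n''=(x^2-2n-1)\psi_n$. Also, $\psi_n(0)^2$ is zero for odd $n$ and $\Theta((n+1)^{-1/2})$ for even $n$.

For an absolutely continuous $R$ we have $\|R\|_{L^\infty}^2\le\|R\|_{L^2}\|R'\|_{L^2}$. For any $R$ and any $u\in\mathbb R$, Carlson's inequality states that
$$\|R\|_{L^1}^2\le2\pi\|R\|_{L^2}\|(x-u)R\|_{L^2}.\tag{5}$$
It follows from Cauchy–Schwarz with the weight $s^2+(x-u)^2$, by optimizing over $s$.

**Fact 2.1.** *(i) For even $n$, $\|\psi_n'\|_{L^\infty}\le\sqrt{2n+1}\,|\psi_n(0)|$. (ii) For all $n$ and $u$, $|\psi_n(u)|e^{-u^2/2}=O((n+1)^{-1/4})$.*

*Proof.* We use Sonin's argument. The function $S=\psi_n'^2+(2n+1-x^2)\psi_n^2$ has derivative $-2x\psi_n^2$, so $S\le S(0)=O(\sqrt{n+1})$. At a maximum of $|\psi_n'|$ we have $\psi_n''=0$, and hence $\psi_n'^2=S\le S(0)$. This gives (i).

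For $u^2\le n$, (ii) follows from $(n+1)\psi_n(u)^2\le S(0)$. For $u^2>n$, it follows from $\|\psi_n\|_{L^\infty}^2\le\|\psi_n'\|_{L^2}\le\sqrt{n+1}$. ∎

**Smoothing Operators.** Let $T_\sigma f(x)=\mathbf Ef(x+\sigma Z)$ and $U_\rho f(x)=\mathbf Ef(\rho x+\sqrt{1-\rho^2}Z)$. The Ornstein–Uhlenbeck operator $U_\rho$ is self-adjoint, and $U_\rho h_n=\rho^nh_n$.

**Fact 2.2.** *Let $c_n=\int F_t(x)e^{-x^2/2}\psi_n(x)\,dx$ and $u=\rho t$. For $n\ge1$,*
$$c_n=\rho^n\sqrt{2/n}\;\psi_{n-1}(u)e^{-u^2/2}.$$

*Proof.* A change of variables gives $c_n=\pi^{1/4}\mathbf E[F_t(Z/\sqrt2)h_n(Z)]$. The function $z\mapsto F_t(z/\sqrt2)$ is $U_\rho$ applied to $\mathrm{sign}(z-\sqrt2u)$. Since $(h_{n-1}\phi)'=-\sqrt n\,h_n\phi$, we have $\mathbf E[\mathrm{sign}(Z-b)h_n(Z)]=2h_{n-1}(b)\phi(b)/\sqrt n$. Take $b=\sqrt2u$. ∎

**Analytic Facts.** A polynomial $p$ of degree at most $m$ satisfies $\|p\|_q\le(q-1)^{m/2}\|p\|_2$ for $q\ge2$ (hypercontractivity; see [OD14]). Together with $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, this gives
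$$\|p\|_2\le3^m\|p\|_1.\tag{6}$$
For homogeneous $p$, hypercontractivity also holds on the unit sphere. Indeed, each Gaussian norm factors into a spherical norm and a radial norm, and the radial norm increases with $q$.

Let $Y_{\ell,1},\dots,Y_{\ell,N_\ell}$ be an orthonormal basis of the degree-$\ell$ spherical harmonics on $\mathbb S^{d-1}$ [DX13]. The dimension $N_\ell$ is nondecreasing in $\ell$, and $N_\ell\ge\binom{d+\ell-2}{\ell}\ge((d-1)/\ell)^\ell$. For fixed $v$, the function
$$\xi\mapsto N_\ell^{-1/2}\sum_jY_{\ell,j}(v)Y_{\ell,j}(\xi)$$
is the degree-$\ell$ orthonormal polynomial in $v\cdot\xi$.

## 3 Main Results

Section 3.1 converts approximation lower bounds into SQ lower bounds with no loss in the exponent. Section 3.2 estimates $\mathcal E_m$ and proves Theorem 1.3(a). Section 3.3 proves Theorem 1.4.

### 3.1 Generic SQ Lower Bound

**Theorem 3.1 (Generic SQ Lower Bound).** *Let $f:\mathbb R\to\{\pm1\}$, and let $\mathcal C$ contain $f(v\cdot x)$ for every unit vector $v$. Let $m\ge1$ and $\Delta>0$. Suppose that $\|T_\sigma f-p\|_1\ge2\Delta$ for all $p$ of degree less than $m$. Suppose also that, for some $\delta\in(0,1/2]$,*
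$$\epsilon\le(1-\delta)\Delta,\qquad d\ge C(m+\ln(1/\Delta))^2/\delta^4,\qquad(24m/d)^{m/2}<\delta\Delta .$$
*Then every $(\sigma,\epsilon)$-learner for $\mathcal C$ under $\mathcal N_d$ that makes $Q$ queries needs tolerance less than $(6L/d)^{m/2}$, where $L=m+\lceil\ln(20Q)\rceil$.*

The proof uses a construction and a concentration bound.

**Proposition 3.2.** *In the setting of Theorem 3.1, there is a $[-1,1]$-valued function $G$ such that $g_v(x)=G(\|x\|_2,v\cdot x)$ has the following properties.*

1. *On every sphere centered at the origin, $g_v$ is orthogonal to all polynomials in $v\cdot x$ of degree less than $m$.*
2. $\mathbf E_{x\sim\mathcal N_d}[g_v(x)T_\sigma f(v\cdot x)]\ge2(1-\delta/2)\Delta$.

**Lemma 3.3.** *Let $h:\mathbb R^d\to[-1,1]$, and let $L\ge m$ be an integer. For a uniformly random unit vector $v$,*
$$\Pr_v\big[\,|\mathbf E[hg_v]|>(6L/d)^{m/2}\big]\le2e^{-L}.$$

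*Proof of Theorem 3.1.* Let $D_v$ have Gaussian marginal and $\mathbf E[y\mid x]=g_v(x)$. Let $D_0$ have Gaussian marginal and independent uniform labels. Under $D_v$, property 2 gives $\mathrm{OPT}_\sigma+\epsilon\le1/2-\delta\Delta/2$. A successful hypothesis therefore has $\mathbf E[hg_v]\ge\delta\Delta$.

Suppose that $\tau\ge(6L/d)^{m/2}$. Fix the learner's coins, and answer each query with its mean under $D_0$. The resulting queries and hypothesis $h$ do not depend on $v$. For each query $q$,
$$\mathbf E_{D_v}q-\mathbf E_{D_0}q=\mathbf E\Big[g_v(x)\,\tfrac{q(x,1)-q(x,-1)}2\Big].$$
By Lemma 3.3, all the answers are valid for $D_v$, except with probability $2Qe^{-L}\le1/10$ over $v$.

Now apply the lemma to $h$, with $m+3$ in place of $L$. Except with probability $2e^{-4}<1/10$, we get $\mathbf E[hg_v]\le(24m/d)^{m/2}<\delta\Delta$. Averaging over the coins, there is a $v$ for which the learner succeeds with probability at most $1/5$. ∎

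*Proof of Proposition 3.2.* Write $F=T_\sigma f$. Choose $B\ge1$ with $B^2=O(m+\ln\frac1{\delta\Delta})$ such that $\zeta:=3^m\Pr[|Z|>B]^{1/2}\le\delta\Delta/10$. We claim that every $p$ of degree less than $m$ satisfies
$$\int_{-B}^B|F-p|\phi\ \ge\ 2(1-\delta/4)\Delta .$$
Since $2\Delta\le\|F\|_1\le1$, we may assume that the left side is at most 1. By Cauchy–Schwarz and (6), $\int_{|u|>B}|p|\phi\le\zeta\|p\|_1$. Hence $\|p\|_1\le2+\zeta\|p\|_1$, so $\|p\|_1\le4$. It follows that $\int_{|u|>B}|F-p|\phi\le5\zeta\le\delta\Delta/2$, which proves the claim.

By $L_1$–$L_\infty$ duality, there is a function $g:\mathbb R\to[-1,1]$, supported on $[-B,B]$, such that
$$\int gp\,\phi=0\ \text{ whenever }\deg p<m,\qquad\int gF\phi\ge2(1-\delta/4)\Delta .$$

Given $\|x\|_2=r$, the variable $v\cdot x$ has density
$$\nu_r(u)=\frac{\Gamma(d/2)}{r\sqrt\pi\,\Gamma((d-1)/2)}\Big(1-\frac{u^2}{r^2}\Big)^{(d-3)/2}.$$
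Call $r$ *typical* if $|r^2-d|\le4\sqrt{d/\delta}$. By Chebyshev's inequality, $\|x\|_2$ is typical with probability at least $1-\delta/8$. For typical $r$ and $|u|\le B$, Stirling's formula and a Taylor expansion give
$$\Big|\ln\frac{\nu_r(u)}{\phi(u)}\Big|=O\Big(\frac{B^2}{\sqrt{\delta d}}+\frac{B^4}d\Big).$$
By the assumption on $d$, this is at most $\delta/8$.

Set $G(r,u)=(1-\delta/8)g(u)\phi(u)/\nu_r(u)$ for typical $r$ and $|u|\le B$, and set $G=0$ otherwise. Then $|G|\le1$. Property 1 holds because $G(r,\cdot)\nu_r$ is a multiple of $g\phi$. The correlation in property 2 is at least $(1-\delta/8)^2\cdot2(1-\delta/4)\Delta\ge2(1-\delta/2)\Delta$. ∎

*Proof of Lemma 3.3.* We may assume that $6L\le d$. Suppose that the set $\{v:\mathbf E[hg_v]>(6L/d)^{m/2}\}$ has measure at least $e^{-L}$. Let $A$ be its indicator divided by its measure, and put $\bar g=\mathbf E_v[A(v)g_v]$. Then $\|\bar g\|_2\ge\mathbf E[h\bar g]>(6L/d)^{m/2}$.

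By property 1, for unit vectors $\xi$ we can write
$$g_v(r\xi)=\sum_{\ell\ge m}\alpha_\ell(r)N_\ell^{-1/2}\sum_jY_{\ell,j}(v)Y_{\ell,j}(\xi),\qquad\sum_\ell\alpha_\ell(r)^2\le1 .$$
Let $A_\ell$ be the degree-$\ell$ harmonic component of $A$. Parseval's identity on each sphere gives $\|\bar g\|_2^2\le\sup_{\ell\ge m}\|A_\ell\|_2^2/N_\ell$.

For $\ell\le L$ we use the standard level-$\ell$ argument [OD14]. With $q=2L/\ell$,
$$\|A_\ell\|_2^2=\mathbf E[AA_\ell]\le\|A\|_{q/(q-1)}\|A_\ell\|_q\le e^{L/q}q^{\ell/2}\|A_\ell\|_2 .$$
Thus $\|A_\ell\|_2^2\le(2eL/\ell)^\ell$, and $\|A_\ell\|_2^2/N_\ell\le(2eL/(d-1))^\ell\le(6L/d)^\ell$.

For $\ell>L$, we have $\|A_\ell\|_2^2/N_\ell\le e^L/N_L\le(6L/d)^L$. Therefore $\|\bar g\|_2^2\le(6L/d)^m$, a contradiction. The same argument applies to $-h$. ∎

### 3.2 Smoothed Agnostic Learning of Halfspaces: Proof of Theorem 1.3(a)

**Theorem 3.4 (Sharp $L_1$ Approximation Rate).** *Uniformly over $m\ge0$ and $\sigma\in[0,1]$,*
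$$\mathcal E_m=\Theta\big(\rho^m/\sqrt{m+1}\big).$$

*Proof of Theorem 1.3(a).* The function $F_0$ is odd, and $|F_0(u)|\ge\Pr[|Z|\le|u|]$. Hence $\mathcal E_0\ge\frac12\|F_0\|_1\ge1/4$.

Let $m=m^*(\sigma,\epsilon')$ for some $\epsilon'\in[\epsilon/2,2\epsilon]$. Then $m\ge1$ and $\mathcal E_m\le\epsilon'<\mathcal E_{m-1}$. With $\lambda=\ln(1+2\sigma^2)=\Theta(\sigma^2)$, Theorem 3.4 gives
$$me^{\lambda m}=\Theta(\epsilon^{-2}).\tag{7}$$
If $\sigma<3\epsilon$, this forces $\lambda m=O(1)$, so $m=\Theta(\epsilon^{-2})=\Theta(M)$. If $\sigma\ge3\epsilon$, then $z=\lambda m$ satisfies $z+\ln z=2\ln(\sigma/\epsilon)+O(1)$. This gives both (1) and $m=\Theta(M)$.

Now take $\epsilon'=2\epsilon$. Since $\mathcal E_{m-1}>2\epsilon$, some $f(u)=\mathrm{sign}(u-t)$ meets the approximation hypothesis of Theorem 3.1 with $\Delta=2\epsilon$. By (7), $\ln(1/\epsilon)=O(m)$. The other hypotheses therefore hold with $\delta=1/2$ when $d\ge CM^2$. ∎

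Theorem 3.4 follows from the next two lemmas.

**Lemma 3.5.** $\mathcal E_m=\Omega(\rho^m/\sqrt{m+1})$.

*Proof.* Take $t=0$, and let $k$ be the even element of $\{m+2,m+3\}$. By (4), $\psi_k'$ is orthogonal to $\psi_0,\dots,\psi_m$. So for $\deg p\le m$, Fact 2.2 gives
$$\int(F_0-p)e^{-x^2/2}\psi_k'=\sqrt{\tfrac k2}\,c_{k-1}-\sqrt{\tfrac{k+1}2}\,c_{k+1}=\sqrt{\tfrac k{k-1}}\,\rho^{k-1}\psi_{k-2}(0)-\rho^{k+1}\psi_k(0).$$
At $x=0$, (4) yields $\psi_{k-2}(0)=-\sqrt{k/(k-1)}\,\psi_k(0)$. The two terms thus have the same sign, and the integral has absolute value at least $\rho^{k-1}|\psi_k(0)|$. By Fact 2.1(i),
$$\|F_0-p\|_1\ge\frac{\rho^{k-1}}{\sqrt{2\pi(2k+1)}}.\qquad∎$$

**Lemma 3.6.** $\mathcal E_m=O(\rho^m/\sqrt{m+1})$.

*Proof.* Since $\mathcal E_m\le1/2$, we may assume that $m\ge8$. Fix $t$, and put $u=\rho t$ and $a_n=\psi_n(u)e^{-u^2/2}$. Let $J=\lceil\min(m/4,\sigma^{-2})\rceil\le m/2$, and define
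$$\omega_n=\begin{cases}\rho^m\max\{0,\,1-(m-n)/J\},&n\le m,\\ \rho^n,&n>m.\end{cases}$$
Set $r_n=\omega_n\sqrt{2/n}\,a_{n-1}$ and $R=\sum_{n\ge1}r_n\psi_n$. By Fact 2.2, $r_n=c_n$ for $n>m$. Hence $R=(F_t-p)e^{-x^2/2}$ for some $p$ of degree at most $m$, and $\|F_t-p\|_1=\|R\|_{L^1}/\sqrt{2\pi}$. We bound the two factors in (5).

We have $\sum_{j\ge1}\rho^{2j}=1/(2\sigma^2)$ and $\sum_{n>m}n^{-3/2}=O(m^{-1/2})$. So Fact 2.1(ii) gives
$$\|R\|_{L^2}^2=O\Big(\sum_n\omega_n^2n^{-3/2}\Big)=O(\rho^{2m}Jm^{-3/2}).\tag{8}$$

By (4), the coefficient of $\psi_n$ in $(x-u)R$ is $\sqrt{n/2}\,r_{n-1}+\sqrt{(n+1)/2}\,r_{n+1}-ur_n$. It vanishes for $n<m/2$. For the other $n$, substitute $ua_{n-1}=\sqrt{(n-1)/2}\,a_{n-2}+\sqrt{n/2}\,a_n$. The coefficient becomes
$$(\omega_{n+1}-\omega_n)\,a_n+\sqrt{\tfrac n{n-1}}\Big(\omega_{n-1}-\omega_n+\frac{\omega_n}n\Big)a_{n-2}.$$
Since $1-\rho\le\sigma^2\le2/J$,
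$$\sum_n(\omega_{n+1}-\omega_n)^2=\rho^{2m}\Big(\frac1J+\frac{1-\rho}{1+\rho}\Big)\le\frac{3\rho^{2m}}J .$$
Fact 2.1(ii) and the second estimate in (8) now give
$$\|(x-u)R\|_{L^2}^2=O\big(\rho^{2m}m^{-1/2}/J+\rho^{2m}Jm^{-5/2}\big)=O(\rho^{2m}m^{-1/2}/J).$$
When this is combined with (8) in (5), the factors of $J$ cancel. We obtain $\|R\|_{L^1}^2=O(\rho^{2m}/m)$. ∎

### 3.3 Hardness for General Algorithms: Proof of Theorem 1.4

Let $q=n^2$. In the problem $\mathrm{LWE}_n$ [Reg09], an algorithm draws samples $(a,b)\in\mathbb Z_q^n\times\mathbb T$ with $a$ uniform. It must distinguish the following cases with advantage $1/3$:

- $b=a\cdot u/q+e \bmod 1$, for one uniform secret $u\in\mathbb Z_q^n$ and independent errors $e\sim\mathcal N(0,n^{-2})$;
- $b$ is uniform and independent of $a$.

**Assumption 3.7.** There is $c_0>0$ such that, for all large $n$, no algorithm (even with advice) solves $\mathrm{LWE}_n$ in time $2^{c_0n}$.

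The best known attacks take time $2^{\Theta(n)}$. Vardi [Var26] uses an assumption of this kind for juntas, with similar logarithmic losses in the exponent. As is customary, we suppress the negligible errors caused by representing real numbers with finitely many bits.

The first step passes to sparse secrets. It is a version over $\mathbb T$ of a reduction in [GVV22], which builds on [BLPRS13, Mic18]. For $s\in\{0,1\}^d$ with $k$ ones, let $P_s$ be the law of $(a,b)\in\mathbb T^d\times\mathbb T$, where $a$ is uniform and
$$b=e-s\cdot a,\qquad e\sim\mathcal N(0,4(k+1)/n^2)\text{ independent of }a.$$

**Lemma 3.8.** *Let $\binom dk\ge100q^n$. Suppose that a time-$T$ test on $N$ samples distinguishes $P_s$, for uniformly random $s$, from the uniform distribution with advantage $1/2$. Then $\mathrm{LWE}_n$ can be solved in time $\mathrm{poly}(T,N,d)$.*

*Proof.* Let $\bar s=(s,1)$. Consider four ways to generate $N$ vectors in $\mathbb T^{d+1}$.

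- $H_0$: independent uniform vectors.
- $H_1$: vectors $Au_j/q+z_j$, with one uniform $A\in\mathbb Z_q^{(d+1)\times n}$, independent uniform $u_j\in\mathbb Z_q^n$, and independent $z_j\sim\mathcal N(0,4n^{-2}I)$.
- $H_2$: as in $H_1$, but with $A$ uniform subject to $\bar s^\top A=0$, for a random $s$.
- $H_3$: independent samples from $P_s$, for a random $s$.

In $H_2$, the last row of $A$ is $-s^\top$ times the first $d$ rows. This is a universal hash of $s$, because the difference of two distinct secrets has an entry $\pm1$. By the leftover hash lemma [HILL99], the total variation distance between $H_1$ and $H_2$ is at most $\frac12\big(q^n/\binom dk\big)^{1/2}\le1/20$. So the test has advantage at least $1/5$ between $H_0$ and $H_1$, or between $H_2$ and $H_3$.

Suppose we are given $N$ vectors that are either uniform or of the form $A'u_j/q+z_j'$, with a common uniform $A'$ and $z_j'\sim\mathcal N(0,n^{-2}I)$. If they have $d+1$ coordinates, adding $\mathcal N(0,3n^{-2}I)$ to each produces $H_0$ or $H_1$, respectively.

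If they have $d$ coordinates, we produce $H_3$ or $H_2$ as follows. Draw $s$, and let $i_1<\dots<i_{k+1}$ be the support of $\bar s$. Let $V\in\mathbb Z^{(d+1)\times d}$ have the columns $\mathbf e_{i_j}-\mathbf e_{i_{j+1}}$ for $j\le k$, and $\mathbf e_i$ for $i$ outside the support. Then $V$ has operator norm at most 2. Over both $\mathbb Z_q$ and $\mathbb T$, it is a bijection onto the subgroup annihilated by $\bar s$. Apply to each vector the map
$$\xi\mapsto V\xi+z'',\qquad z''\sim\mathcal N\big(0,n^{-2}(4I-VV^\top)\big).$$
In the LWE case this gives $H_2$, with $A=VA'$. In the uniform case, the first $d$ output coordinates are uniform and independent of $z''$. The inner product of the output with $\bar s$ is $\bar s\cdot z''\sim\mathcal N(0,4(k+1)/n^2)$. So we obtain $H_3$.

A hybrid argument over the $N$ secrets now gives advantage $1/(5N)$ against a single secret, using at most $d+1$ LWE samples. Replacing $b$ by $b+a\cdot u'/q$, with a fresh uniform $u'$ for each batch of samples, produces independent instances. For each of the two candidate distinguishers, estimate its acceptance probability on $O(N^2)$ such batches and on $O(N^2)$ uniform batches. Comparing the estimates solves $\mathrm{LWE}_n$. ∎

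The second step shows that an oscillation survives smoothing, even if it is present in only a small fraction of the examples. Write $\bar\sigma=\sigma+\epsilon$.

**Lemma 3.9.** *There is a universal constant $c_1\in(0,1/4]$ with the following property. Let $W=w\cdot x$ for a unit vector $w$, and let $\gamma\ge1$ satisfy $\gamma^2\le c_1M$. Let $\mathcal G$ be an event of probability at least $e^{-\bar\sigma^2\gamma^2}$. Suppose that, given the complement of $\mathcal G$, we have $\mathbf E[y\mid W]=0$. Suppose that, given $\mathcal G$,*
$$\mathbf E[y\mid W]=\kappa\sin(\gamma W)\text{ with }\kappa\ge\tfrac12,\qquad\mathbf EW^2\le2,\qquad\mathbf E\sin^2(\gamma W)\ge\tfrac12 .$$
*Then $\mathrm{OPT}_\sigma\le1/2-2\epsilon$.*

*Proof.* Let $\varphi(u)=\sin((1+\sigma^2)\gamma u)e^{-u^2/2}$. A Gaussian integral gives
$$T_\sigma\varphi(u)=\frac{e^{-\sigma^2(1+\sigma^2)\gamma^2/2}}{\sqrt{1+\sigma^2}}\,\sin(\gamma u)\,e^{-u^2/(2+2\sigma^2)}.$$
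Given $\mathcal G$, we have $\Pr[|W|>4]\le1/8$, and so $\mathbf E[\sin^2(\gamma W)e^{-W^2/2}]\ge\frac38e^{-8}$. Therefore $\mathbf E[y\,T_\sigma\varphi(W)]=\Omega(e^{-2\bar\sigma^2\gamma^2})$.

On the other hand, $\varphi(u)=\frac12\int\varphi'(t)\,\mathrm{sign}(u-t)\,dt$, so $T_\sigma\varphi=\frac12\int\varphi'(t)F_t\,dt$. Moreover, $\int|\varphi'|=O(\gamma)$. Put $z=2+\sigma/\epsilon$, so that $\bar\sigma\ge\epsilon z/2$ and $\bar\sigma^2\gamma^2\le c_1\ln z$. Then
$$\sup_t|\mathbf E[yF_t(W)]|=\Omega\Big(\frac{e^{-2\bar\sigma^2\gamma^2}}\gamma\Big)=\Omega\Big(\frac{\epsilon\,z^{1-2c_1}}{\sqrt{c_1\ln z}}\Big)=\Omega\Big(\frac\epsilon{\sqrt{c_1}}\Big).$$
For small $c_1$, this is at least $4\epsilon$. Replacing $(w,t)$ by $(-w,-t)$ if necessary completes the proof. ∎

*Proof of Theorem 1.4.* Set
$$\theta^2=4\ln(8/\bar\sigma),\qquad\beta=3e^{-\theta^2/2}=3\bar\sigma^2/64,\qquad k=\lfloor c_1M/\theta^2\rfloor,\qquad\gamma=\theta\sqrt k .$$
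Since $K\ge1/c$, we have $k=\Theta(M/\theta^2)$. Also $k\le\sqrt d$, so $\binom dk\ge d^{k/2}$. Let $n$ be the largest integer with $100n^{2n}\le d^{k/2}$. Then $n=\Theta(k\ln d/\ln(k\ln d))$. Using $k\le M\le d^c$, we get
$$n=\Omega(K\ln d)\qquad\text{and}\qquad n=\Omega(k/c).\tag{9}$$

*The map.* The variable $\theta Z/(2\pi)\bmod1$ has density
$$\varpi(a)=\sum_{j\in\mathbb Z}e^{-j^2\theta^2/2}e^{2\pi ija}\ge1-\beta .$$
So $\varpi=(1-\beta)+\beta\varpi_1$ for some probability density $\varpi_1$. Transform a sample $(a,b)\in\mathbb T^d\times\mathbb T$ as follows, treating the coordinates independently.

1. With probability $1-\beta$, set $a_i'=a_i$. Otherwise *resample*: draw $a_i'$ from $\varpi_1$.
2. Draw $x_i$ from the law of $Z$ conditioned on $\theta Z/(2\pi)\equiv a_i'\pmod1$. This is a one-dimensional discrete Gaussian.
3. Draw $y\in\{\pm1\}$ with mean $-\sin(2\pi b)$.

When $a$ is uniform, the $a_i'$ are independent with density $\varpi$. Hence $x$ has law exactly $\mathcal N_d$. If $b$ is also uniform and independent of $a$, then $y$ is a fair coin independent of $x$.

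*The planted case.* Let $(a,b)\sim P_s$, and put $W=s\cdot x/\sqrt k$. Let $\mathcal G$ be the event that no coordinate in the support of $s$ is resampled. Its probability is $(1-\beta)^k\ge e^{-2\beta k}\ge e^{-\bar\sigma^2\gamma^2}$.

If a coordinate $i$ in the support is resampled, then $a_i$ is uniform and independent of $x$, of $e$ and of the other $a_j$. In that case $y$ is a fair coin independent of $x$.

Given $\mathcal G$, we have $\gamma W\equiv2\pi\,s\cdot a\pmod{2\pi}$, which is a uniform angle. Thus $\mathbf E\sin^2(\gamma W)=1/2$ and
$$\mathbf E[y\mid W]=e^{-8\pi^2(k+1)/n^2}\sin(\gamma W).$$
By (9), the prefactor is at least $1/2$. Still given $\mathcal G$, the $x_i$ in the support are independent and symmetric, with densities at most $\phi/(1-\beta)\le2\phi$. So $\mathbf EW^2\le2$. Lemma 3.9 now gives $\mathrm{OPT}_\sigma\le1/2-2\epsilon$.

*The test.* Run a time-$T$ learner on transformed samples. Accept if its hypothesis has empirical error at most $1/2-\epsilon/2$ on $C/\epsilon^2$ fresh ones. Under $P_s$, the true error is at most $1/2-\epsilon$ with probability at least $2/3$. In the uniform case, every hypothesis has error $1/2$. So the test has advantage at least $1/2$.

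Lemma 3.8 then solves $\mathrm{LWE}_n$ in time $(Td/\epsilon)^{O(1)}$. By Assumption 3.7,
$$\ln T+\ln d+\ln(1/\epsilon)=\Omega(n).\tag{10}$$
We have $\ln(1/\epsilon)\le\ln(2+\sigma/\epsilon)+\theta^2=O(k)$, because $\theta^4=O(\bar\sigma^{-2})$. By (9) and $K\ge1/c$, the last two terms on the left of (10) are therefore $O(cn)$. For small $c$, we conclude that $\ln T=\Omega(n)=\Omega(K\ln d)$. ∎

**Remark 3.10.** For fixed $\sigma>0$ and $\epsilon=1/d$, the reduction has $n=\Theta(\log^2d/\log\log d)$. To rule out $\mathrm{poly}(d,1/\epsilon)$ time, it therefore suffices that $\mathrm{LWE}_n$ requires time $2^{n^{0.51}}$.

**Remark 3.11.** For subgaussian marginals, the sparse parity assumption used in [KK14] removes the logarithmic losses. Let $x$ be uniform on $\{\pm1\}^d$. For $|S|=k$ odd, $\prod_{i\in S}x_i=\pm\sin(\frac\pi2\sum_{i\in S}x_i)$. So Lemma 3.9 applies to this parity with noise rate $1/4$, with $\gamma=\frac\pi2\sqrt k$ and $\Pr[\mathcal G]=1$, whenever $k\le4c_1M/\pi^2$. If distinguishing such labels from random ones takes time $d^{\Omega(k)}$, then $(\sigma,\epsilon)$-learning under subgaussian marginals takes time $d^{\Omega(M)}$ once $M$ exceeds a constant.

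## 4 Upper Bound for Smoothed Agnostic Learning under Subgaussian Distributions

We now prove parts (b) and (c) of Theorem 1.3. It is known that $L_1$ regression can be run in the SQ model [DFTWW15]. We need to track its tolerance, and we do so with inexact gradient descent, as in [FGV17].

**Proposition 4.1.** *Let $D_x$ be subgaussian, and let $d\ge2$, $m\ge1$ and $\eta\in(0,1/2)$. Suppose that for all $w$ and $t$ there is a polynomial $p$ of degree at most $m$ with*
$$\mathbf E|p(Z)|\le2\qquad\text{and}\qquad\mathbf E_D|F_t(w\cdot x)-p(w\cdot x)|\le2\Delta .$$
*Then an SQ algorithm achieves error $\mathrm{OPT}_\sigma+\Delta+4\eta$ with $(dm)^{O(m)}/\eta^2$ queries of tolerance $\eta\,(Cdm\ln(dm/\eta))^{-m/2}$.*

*Proof.* Use as features the $N\le2d^m$ entries of $1,x,\dots,x^{\otimes m}$. By (6) and the bound on the coefficients of $h_n$, each $p(w\cdot x)$ has a coefficient vector of norm at most $B=2^{O(m)}$. The convex loss $\mathcal L(P)=\mathbf E|P(x)-y|$ therefore has minimum at most $2\mathrm{OPT}_\sigma+2\Delta$ over the ball of radius $B$.

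A subgradient of $\mathcal L$ has coordinates $\mathbf E[\mathrm{sign}(P(x)-y)\mu(x)]$, where $\mu$ ranges over the features. By Hölder's inequality, $\|\mu\|_q\le(Cmq)^{m/2}$ under $D_x$. Clipping $\mu$ at $\pm\Lambda$, where $\Lambda=e^m(Cmq)^{m/2}$, changes a coordinate by at most $\mathbf E|\mu|^q/\Lambda^{q-1}\le\Lambda e^{-mq}$. For a suitable $q=O(\ln(dm/\eta))$, this is at most $\eta/(2B\sqrt N)$.

Hence $N$ queries of tolerance $\eta/(2B\Lambda\sqrt N)$ estimate a subgradient to Euclidean error $\eta/B$. The estimates have norm $(dm)^{O(m)}$. After $(dm)^{O(m)}/\eta^2$ steps, projected gradient descent has average regret at most $\eta$ against them. The estimation error adds at most $2\eta$. The average iterate $P$ therefore satisfies $\mathcal L(P)\le2\mathrm{OPT}_\sigma+2\Delta+3\eta$.

For $\vartheta$ uniform in $[-1,1]$, the hypothesis $\mathrm{sign}(P-\vartheta)$ has expected error at most $\mathcal L(P)/2$ [KKMS08]. Restricting $\vartheta$ to the midpoints of $\lceil1/\eta\rceil$ equal intervals costs at most $\eta$. Selecting the best midpoint with queries of tolerance $\eta/2$ costs at most another $\eta$. ∎

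**Lemma 4.2.** *Let $\sigma>0$, $m\ge1$ and $t\in\mathbb R$. There is a polynomial $p$ of degree at most $m$ such that every real random variable $X$ with $\Pr[|X|>u]\le2e^{-u^2/2}$ for all $u>0$ satisfies*
$$\mathbf E|F_t(X)-p(X)|=O(\rho^m\sqrt m/\sigma).$$

*Proof.* Define $p$ by $pe^{-x^2/2}=\sum_{n\le m}c_n\psi_n$, and let $R=(F_t-p)e^{-x^2/2}$. Facts 2.1 and 2.2 give $c_n^2=O(\rho^{2n}n^{-3/2})$. By Parseval's identity and (4),
$$\|R\|_{L^2}^2=O(\rho^{2m}m^{-3/2}\sigma^{-2}),\qquad\|R'\|_{L^2}^2=O(\rho^{2m}m^{-1/2}\sigma^{-2}).$$
Thus $\|R\|_{L^\infty}=O(\rho^m/(\sigma\sqrt m))$.

Integrating the tail bound gives $\mathbf E[e^{X^2/2}\mathbf 1\{|X|\le B\}]\le1+B^2$ and $\mathbf Ee^{X^2/4}\le3$. Take $B^2=16m$. The range $|X|\le B$ contributes at most $(1+B^2)\|R\|_{L^\infty}=O(\rho^m\sqrt m/\sigma)$.

By (3), $|F_t(x)-p(x)|=O(3^me^{x^2/8})$. The range $|X|>B$ therefore contributes $O(3^me^{-B^2/8})=O(3^me^{-2m})=O(\rho^m)$. ∎

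*Proof of Theorem 1.3(b) and (c).* Let $m=m^*(\sigma,\epsilon)$. Since $\mathcal E_{m-1}>\epsilon$, Theorem 3.1 applies for all large $d$, with some fixed $\Delta>\epsilon$ and $\delta>0$. With $\mathrm{poly}(d)$ queries, the tolerance must then be at most $d^{-m/2+o(1)}$. So the SQ exponent is at least $m$.

If $\mathcal E_m<\epsilon$, apply Proposition 4.1 with $\Delta=\mathcal E_m$ and $\eta=(\epsilon-\mathcal E_m)/4$. Its hypothesis holds because a best approximation $p$ to $F_t$ has $\|p\|_1\le2$. So the exponent is exactly $m$.

In all cases, the same argument places the exponent between $m^*(\sigma,\epsilon)$ and $m^*(\sigma,\epsilon/2)$. Section 3.2 showed that both satisfy (1) when $\sigma\ge3\epsilon$. This proves (b).

For (c), the bound in Lemma 4.2 is at most $\epsilon$ for a degree $m$ of the form (2). Applying the lemma to $X=Z$ shows that $\mathbf E|p(Z)|\le2$. Now use Proposition 4.1 with $\Delta=\epsilon/2$ and $\eta=\epsilon/8$. ∎

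## 5 Conclusions

We determined the SQ exponent of smoothed agnostic learning of halfspaces under Gaussian marginals. For fixed $\sigma$, we also determined its leading term under subgaussian marginals. Under exponential hardness of LWE, no algorithm improves the exponent by more than logarithmic factors.

Some gaps remain. Theorem 1.4 says nothing when $\sigma$ and $\epsilon$ are both constants, and we do not know whether its logarithmic losses can be removed under Gaussian marginals. For $\sigma\ll\epsilon$, our bounds for general subgaussian marginals are far apart. We have not addressed the questions of [DK26] on heavy tails and multiplicative error guarantees.
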